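\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathrm{St}}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\mathrm{Var}}

\title{Deep Stable neural networks: sharp total variation rates and the critical number of independent units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As its layers widen jointly, a deep neural network (NN) with symmetric $\alpha$-Stable weights converges weakly to a family of independent Stable stochastic processes. We study the total variation distance between $m$ units of such a NN, of width $n$ and evaluated at $k$ inputs, and $m$ independent copies of the limit. For every measurable activation of growth order $\beta<1$ and fixed $m$, we obtain the optimal rate at every depth: it is $1/n$, $(\log n)/n$ or $n^{1-1/\beta}$, according as $\beta$ is below, at or above $1/2$. For bounded activations we also determine the dependence on $m$. Under a non-degeneracy condition, the distance has exact order $\min\{1,m/n\}$ if $k-1<2\alpha$, and $\min\{1,m^{2(k-1)/(k-1+2\alpha)}/n\}$ if $k-1>2\alpha$. Thus the critical number of units that can be treated as independent is $n$ in the first case and $n^{1/2+\alpha/(k-1)}$ in the second; it is $n/\sqrt{\log n}$ when $k-1=2\alpha$. As a consequence, the loss with depth in the known sup-norm rates for ``joint growth'' can be removed.
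\end{abstract}

\section{Introduction}

A wide neural network (NN) with random weights is commonly replaced by its infinitely wide limit, in which the units of a layer are i.i.d.\ stochastic processes. These processes are Gaussian for Gaussian weights \citep{Nea,Mat} and Stable for Stable weights \citep{Nea,Der,FFP}. This paper measures the error of the replacement in the Stable case.

Fix $\alpha\in(0,2)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm of a signed measure. Let $\St(\alpha,\sigma)$ be the law with characteristic function $e^{-|\sigma t|^\alpha}$. For a finite measure $\Gamma$ on the unit sphere of $\R^k$, let $\St(\Gamma)$ be the law with characteristic function $e^{-\gamma_\Gamma(t)}$, where $\gamma_\Gamma(t)=\int|\langle s,t\rangle|^\alpha\Gamma(\dd s)$. Put $\xi_v=|v|^\alpha\delta_{v/|v|}$ for $v\ne0$, and $\xi_0=0$.

Let $\mathbf X$ be an $I\times k$ matrix whose columns are the inputs and whose rows are $\mathbf x_1,\dots,\mathbf x_I$. Take independent weights $w^{(l)}_{i,j}\sim\St(\alpha,\sigma_w)$ and biases $b_i^{(l)}\sim\St(\alpha,\sigma_b)$, with $\sigma_w,\sigma_b>0$. The units of the deep Stable NN of width $n$ are the random vectors in $\R^k$
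\[
f_i^{(1)}=\sum_{j=1}^Iw_{i,j}^{(1)}\mathbf x_j+b_i^{(1)}\mathbf 1,\qquad
f_i^{(l)}=\frac1{n^{1/\alpha}}\sum_{j=1}^nw_{i,j}^{(l)}(\phi\circ f_j^{(l-1)})+b_i^{(l)}\mathbf 1,\qquad i\ge1.
\]
Here $\mathbf 1=(1,\dots,1)$, and the activation $\phi$ acts coordinatewise and satisfies
\begin{equation}\label{growth}
|\phi(s)|\le a+b|s|^\beta\qquad\text{for some }a,b>0\text{ and }\beta\in(0,1).
\end{equation}
With $\Phi(f)=\sigma_w\,\phi\circ f$ and $\Gamma_b=\xi_{\sigma_b\mathbf 1}$, define
\[
T\Gamma=\Gamma_b+\int\xi_{\Phi(f)}\,\St(\Gamma)(\dd f),\qquad
\Gamma^{(1)}=\Gamma_b+\sum_{j=1}^I\xi_{\sigma_w\mathbf x_j},\qquad\Gamma^{(l)}=T\Gamma^{(l-1)}.
\]

\begin{theorem}[\citet{FFP}]\label{old}
If $\phi$ is continuous and satisfies \eqref{growth}, then $(f_i^{(l)})_{i\ge1}$ converges weakly to $\bigotimes_{i\ge1}\St(\Gamma^{(l)})$ as $n\to\infty$. Suppose also that $\phi$ is bounded and strictly monotone, and that
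\begin{equation}\label{span}
\mathrm{span}\{\mathbf 1,\mathbf x_1,\dots,\mathbf x_I\}=\R^k.
\end{equation}
Let $g_n^{(l)}$ be the density of $f_i^{(l)}$ given the previous layers, and $g^{(l)}$ that of $\St(\Gamma^{(l)})$. Then, for $l\ge2$, $n^\delta\|g_n^{(l)}-g^{(l)}\|_\infty\to0$ in probability for every $\delta<\frac12(1+2k/\alpha)^{-(l-2)}$.
\end{theorem}

Theorem \ref{old} concerns ``joint growth'', where all layers widen together. For ``sequential growth'', one layer at a time, the same paper obtains every $\delta<1/2$. The weak convergence has been extended to weights in a domain of attraction \citep{Jun}, to linear and super-linear activations for shallow or sequentially grown NNs \citep{Bor,FFP2}, and to fractional Sobolev spaces \citep{Sot}. These extensions are qualitative, and the review of the literature in \citet{Cel} lists Theorem \ref{old} as the only rate for Stable weights. Much more is known for Gaussian weights. There, a fixed number of units converges at the optimal rate $1/n$ \citep{FHM,Tre}, also in multivariate total variation \citep{CP}, and Edgeworth expansions are available \citep{Cel2}.

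\subsection{Our contributions}

Fix a layer $l\ge2$ and consider
\[
\Delta(m,n)=\big\|\mathrm{Law}(f_1^{(l)},\dots,f_m^{(l)})-\St(\Gamma^{(l)})^{\otimes m}\big\|,
\]
which is non-decreasing in $m$. Set $d=k-1$ and
\[
\varepsilon_n=\begin{cases}1/n&\beta<1/2,\\(\log n)/n&\beta=1/2,\\n^{1-1/\beta}&\beta>1/2,\end{cases}
\qquad\qquad
\psi(m)=\begin{cases}m&d<2\alpha,\\m\sqrt{\log(em)}&d=2\alpha,\\m^{2d/(d+2\alpha)}&d>2\alpha.\end{cases}
\]

\begin{theorem}[Deep Stable NNs in total variation]\label{main}
Let $\mathbf X$ be arbitrary and let $\phi$ be a Borel function satisfying \eqref{growth}. There are $c,C,n_0>0$, depending only on $\alpha,\sigma_w,\sigma_b,\phi,\beta,\mathbf X$ and $l$, such that the following statements hold for all $m\ge1$ and $n\ge n_0$.
\begin{itemize}
\item[i)] $\Delta(m,n)\le Cm^2\varepsilon_n$. Moreover $\Delta(m,n)\ge c\,\varepsilon_n$, provided that $|\phi|$ is not a.e.\ constant and, when $\beta\ge1/2$, that $\liminf_{s\to+\infty}|\phi(s)|/s^\beta>0$.
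\item[ii)] If $\phi$ is bounded, then $\Delta(m,n)\le C\psi(m)/n$. If in addition $|\phi|$ is not a.e.\ constant, then $\Delta(m,n)\ge c\min\{1,m/n\}$.
\item[iii)] Assume \eqref{span}, and let $\phi$ be bounded, and $C^1$ and non-constant on some open interval. If $d\ne2\alpha$, then
\[
c\min\Big\{1,\frac{\psi(m)}n\Big\}\le\Delta(m,n)\le C\min\Big\{1,\frac{\psi(m)}n\Big\}.
\]
If $d=2\alpha$, then $\Delta(m,n)\ge c$ whenever $\psi(m)\ge Cn$.
\end{itemize}
\end{theorem}

Part i) removes the continuity assumption from Theorem \ref{old} and replaces weak convergence by convergence in total variation at the optimal rate. Parts ii) and iii) identify how many units the limit describes simultaneously. For example, under \eqref{span}, with Cauchy weights and $\phi=\tanh$, the critical number is $n$ for $k\le2$, $n/\sqrt{\log n}$ for $k=3$, and $n^{1/2+1/(k-1)}$ for $k\ge4$.

The dependence on $k$ is caused by the heavy tails. Informally, a unit has norm of order $R$ with probability $R^{-\alpha}$, and it then reveals the direction of one activated unit of the previous layer with precision $1/R$. There are about $m^2R^{-2\alpha}$ pairs of such large units. A pair is aligned by chance with probability $R^{-d}$, and through a shared hidden unit with probability $1/n$. When $R$ is chosen so that chance alignments are of order one, the excess is $m^{2d/(d+2\alpha)}/n$.

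The proof starts from the conditional Stable structure of the layers, as in \citet{FFP}. We then write a unit as a function of finitely many noisy draws from the spectral measure of an earlier layer, in the spirit of a Bernoulli factory \citep{KO}. This uses the conditionally Gaussian form of Stable laws \citep{ST}, applied to NNs by \citet{LB}. The principle that noise improves the birthday bound $m^2/n$ appears in \citet{HN,HN2}, for sampling without replacement. We need a version for empirical measures and unequal noise levels, which we prove directly. For unbounded activations we use Lindeberg's exchange method; see \citet{GKR} for its use in Gaussian limits of NNs. The lower bounds adapt two statistics from distribution testing \citep{Pan,ADK}.

\subsection{Organization of the paper}

Section \ref{sec2} proves the upper bounds of Theorem \ref{main}. Section \ref{sec3} proves the lower bounds and then returns to sup-norm rates. Section \ref{sec4} gives an application to Bayesian inference and lists what remains open.

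\section{Proof of Theorem \ref{main}: upper bounds}\label{sec2}

Constants $c,C>0$ may change from line to line. They depend only on the data listed in Theorem \ref{main} and on the parameters $K,p,\rho$ of the statement at hand. The width $n$ is always sufficiently large.

We use three classical facts \citep[Chapter 1]{ST}. First, the density of $\St(\alpha,1)$ is comparable to $(1+|y|)^{-1-\alpha}$. Looking at each coordinate, this gives
\begin{equation}\label{tail}
\St(\Gamma)(\{y:|y|>x\})\le C\|\Gamma\|x^{-\alpha}.
\end{equation}
Second, let $(\tau_j)$ be the arrival times of a unit-rate Poisson process, and let $(v_j)$ be i.i.d.\ symmetric vectors, independent of $(\tau_j)$, with $\E|v_1|^\alpha<\infty$. For a constant $c_\alpha$, the LePage series $c_\alpha\sum_j\tau_j^{-1/\alpha}v_j$ converges a.s.\ and has characteristic function $\exp(-\E|\langle v_1,t\rangle|^\alpha)$. Third, $\sum_j\tau_j^{-2/\alpha}$ has finite moments of every order $p\in(0,\alpha/2)$.

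By the stability of the weights, given the previous layers the units $(f_i^{(j)})_{i\ge1}$ are i.i.d.\ with law $\St(\Gamma_n^{(j)})$, where
\[
\Gamma_n^{(1)}=\Gamma^{(1)},\qquad\Gamma_n^{(j+1)}=\Gamma_b+\frac1n\sum_{i=1}^n\xi_{\Phi(f_i^{(j)})}.
\]
To allow degenerate inputs, let $V_1$ be the span in \eqref{span}, and let $V_{j+1}$ be the smallest subspace containing $\mathbf 1$ and $\Phi(y)$ for Lebesgue-a.e.\ $y\in V_j$. If \eqref{span} holds and $\phi$ is not a.e.\ constant, Fubini's theorem gives $V_j=\R^k$ for all $j$. In general, as $\rho_0\uparrow\infty$ the null space of the quadratic form
\begin{equation}\label{form}
t\mapsto\langle\mathbf 1,t\rangle^2+\int_{\{y\in V_j:|y|\le\rho_0\}}\langle\Phi(y),t\rangle^2\,\dd y
\end{equation}
decreases to $V_{j+1}^\perp$. We fix $\rho_0$ such that \eqref{form} is positive definite on $V_{j+1}$ for all $j<l$.

For a subspace $V\ne\{0\}$ and $K\ge1$, let $\G(V,K)$ be the set of measures $\Gamma$ on the unit sphere of $V$ such that $\|\Gamma\|\le K$ and $\gamma_\Gamma(t)\ge|t|^\alpha/K$ on $V$. This set increases with $K$. Let $\Theta_V$ be the unit sphere of $V$ together with the origin. When a measure on $\Theta_V$ is used as a spectral measure, its mass at the origin is ignored.

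\subsection{Stable vectors from finitely many directions}

Let $\mathfrak g$ be the standard Gaussian density on $V$. For $u>0$ and $\theta\in\Theta_V$, define $\kappa_u$ by
\begin{equation}\label{kappa}
\tfrac12\big(\mathfrak g(y-u\theta)+\mathfrak g(y+u\theta)\big)=e^{-u^2/2}\mathfrak g(y)+(1-e^{-u^2/2})\,\kappa_u(\theta,y).
\end{equation}
Then $\kappa_u(0,\cdot)=\mathfrak g$, while $\kappa_u(\theta,y)=\mathfrak g(y)(\cosh(u\langle\theta,y\rangle)-1)/(e^{u^2/2}-1)$ for $|\theta|=1$. Hence $\kappa_u(\theta,\cdot)$ is a symmetric probability density, and
\begin{equation}\label{kbounds}
\int|y|^2\kappa_u(\theta,y)\,\dd y\le k+2+u^2,\qquad\int\sup_\theta\kappa_u(\theta,y)\,\dd y\le C(1+u)^d.
\end{equation}
Indeed, the first integral equals $\dim V+u^2|\theta|^2/(1-e^{-u^2/2})$. The supremum is at most $2\mathfrak g(y)\cosh|y|$ for $u\le1$, and at most $\mathfrak g(y)+Ce^{-(|y|-u)^2/2}$ for $u\ge1$. We regard a draw from $\kappa_u(\theta,\cdot)$ as an observation of $\theta$ with precision $u$.

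\begin{lem}\label{rep}
Let $\Gamma_0\in\G(V,K)$. There is a random element $\omega$, which specifies an integer $N\ge0$, positive numbers $(u_i,\sigma_i)_{i\le N}$ and a positive definite operator $\Sigma$ on $V$, with the following property. Let $\nu$ be any probability measure on $\Theta_V$. Given $\omega$, draw independently $G\sim\mathfrak g$ and pairs $(\theta_i,Y_i)$ with $\theta_i\sim\nu$ and $Y_i\sim\kappa_{u_i}(\theta_i,\cdot)$. Then
\[
Z=\Sigma^{1/2}G+\sum_{i=1}^N\sigma_iY_i\sim\St(\Gamma_0+K\nu).
\]
The law of $\omega$ does not depend on $\nu$, and uniformly in $\Gamma_0$:
\begin{itemize}
\item[a)] $\E N^p\le C$ for every $p>0$, and $N(x)=\#\{i:1+u_i\ge x\}$ satisfies $\E N(x)^2\le Cx^{-\alpha}$ for $x\ge1$;
\item[b)] $\P(N=0,\,Z\in\dd y)\ge c\,\dd y$ on $\{y\in V:|y|\le\rho\}$, for every $\rho>0$;
\item[c)] $H=\mathrm{tr}\,\Sigma+\sum_{i\le N}\sigma_i^2(k+2+u_i^2)$ satisfies $\E H^p\le C$ for $0<p<\alpha/2$.
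\end{itemize}
Moreover, the derivatives up to order four of the density of $\St(\Gamma_0)$ have $L^1(V)$ norm at most $C$.
\end{lem}

\begin{proof}
\emph{A Gaussian component.} Let $s_j$ be i.i.d.\ with law $\Gamma_0/\|\Gamma_0\|$. The LePage series with Gaussian multiples of the $s_j$ shows that $\St(\Gamma_0)$ is the law of $\Sigma_0^{1/2}G$, where
\[
\Sigma_0=c\|\Gamma_0\|^{2/\alpha}\sum_j\tau_j^{-2/\alpha}s_j\otimes s_j.
\]
Let $\sigma^2$ be the least eigenvalue of $\Sigma_0$ on $V$. By Jensen's inequality, $\E\langle s_1,t\rangle^2\ge K^{-4/\alpha}|t|^2$ on $V$. Hoeffding's inequality, applied to matrix entries, shows that the first index $J_*$ with $\sum_{j\le J_*}s_j\otimes s_j\ge\mathrm{Id}_V$ has a uniformly exponential tail. Since $\sigma^2\ge c\tau_{J_*}^{-2/\alpha}$, we get $\E\sigma^{-p}\le C$ for every $p>0$. Derivatives of order $r$ of the conditional Gaussian density have $L^1$ norm at most $C\sigma^{-r}$, which proves the last assertion.

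\emph{Construction.} Independently, write $\St(K\nu)$ as the law of $\sum_j\zeta_jr_j\theta_j'$. Here $r_j=c_\alpha(K/\tau_j')^{1/\alpha}$ for a second Poisson process $(\tau'_j)$, the $\zeta_j$ are fair signs, and $\theta_j'\sim\nu$. Fix $\eta\in(1/2,1/\alpha)$ and put $\sigma_i=c\sigma i^{-\eta}$, normalized so that $\sum_{i\ge1}\sigma_i^2=\sigma^2$. Let $U_j$ be independent uniform variables on $[0,1]$, and examine $j=1,2,\dots$ in turn. If $i-1$ indices have been kept so far, keep $j$ when
\[
U_j>\exp\big(-r_j^2/(2\sigma_i^2)\big),
\]
and in that case set $u_i=r_j/\sigma_i$. Let $N$ be the number of kept indices, and let $\Sigma=\Sigma_0-\sum_{i\le N}\sigma_i^2\,\mathrm{Id}_V$.

\emph{Proof of a).} If $N\ge2i$, then at least $i$ indices $j>i$ satisfy $U_j>\exp(-r_j^2/(2\sigma_{2i}^2))$. Given $\sigma$ and $(r_j)$, this has probability at most $B_i^i/i!\le(eB_i/i)^i$, where $B_i=\sigma_{2i}^{-2}\sum_{j>i}r_j^2$. Fix $q\ge1$. For large $j$ we have $\E r_j^{2q}\le C_qj^{-2q/\alpha}$. Thus, for large $i$, Minkowski's inequality gives
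\[
\P(N\ge2i)\le\E(eB_i/i)^q\le C_q\,i^{-2q(1/\alpha-\eta)}.
\]
So $N$ has moments of all orders, which also settles the bound on $N(x)$ for $x\le2$.

Let $x\ge2$. The $i$th kept index $j$ satisfies $j\ge i$, so $u_i\le r_j/\sigma_j$. Hence $N(x)\le\#\mathcal J$, where $\mathcal J=\{j:\tau_j'\le zj^{\alpha\eta}\}$ and $z=C(\sigma x)^{-\alpha}$. Put $j_0=\lceil3/(1-\alpha\eta)\rceil$. Since $(\#\mathcal J)^2\le\sum_{j\in\mathcal J}2j$ and $\P(\tau_j'\le t)\le\min\{1,(et/j)^j\}$,
\[
\E[N(x)^2\mid\sigma]\le\sum_j2j\,(ezj^{\alpha\eta-1})^{\min(j,j_0)}\le C(z+z^{j_0}).
\]
Taking expectations proves a).

\emph{The law of $Z$.} Condition on $\Sigma_0$ and $(r_j)$, and let $N_J$ count the kept indices up to $J$. For independent standard Gaussian vectors $G_0,G_1,\dots$, set
\[
Z_J=(\Sigma_0-\sigma^2\mathrm{Id}_V)^{1/2}G_0+\sum_{i\le N_J}\sigma_iY_i+\sum_{i>N_J}\sigma_iG_i .
\]
Condition also on $U_1,\dots,U_J$, and let $i=N_J+1$ and $u=r_{J+1}/\sigma_i$. By \eqref{kappa}, the law of $G_i+\zeta_{J+1}u\theta'_{J+1}$ is the mixture of $\mathfrak g$ and $\int\kappa_u(\theta,\cdot)\nu(\dd\theta)$ with weights $e^{-u^2/2}$ and $1-e^{-u^2/2}$. These are the probabilities of discarding and of keeping the index $J+1$. Therefore $Z_J+\zeta_{J+1}r_{J+1}\theta'_{J+1}$ has the law of $Z_{J+1}$. By induction, $Z_J$ has the law of $\Sigma_0^{1/2}G+\sum_{j\le J}\zeta_jr_j\theta'_j$. Since $N<\infty$, the sequence $Z_J$ is eventually constant, and its limit has the law of $Z$. Thus $Z\sim\St(\Gamma_0+K\nu)$.

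\emph{Proof of b) and c).} With probability at least $1/2$ we have $\sigma\ge c$ and $\mathrm{tr}\,\Sigma_0+\sum_jr_j^2\le C$. On this event, $N=0$ has conditional probability $\exp(-\sum_jr_j^2/(2\sigma_1^2))\ge c$, and then $Z=\Sigma_0^{1/2}G$. This gives b). Finally, $H\le C(\mathrm{tr}\,\Sigma_0+\sum_jr_j^2)$, which gives c).
\end{proof}

Taking $\nu=\delta_0$ in b) shows that the laws $\St(\Gamma)$, $\Gamma\in\G(V,K)$, have densities uniformly bounded below on each ball of $V$.

\subsection{Induction over the layers}

Let $(P_\nu)$ be a family of probability measures indexed by the probability measures $\nu$ on $\Theta_V$. We call it \emph{sampled} if a draw from $P_\nu$ can be produced in three steps:
\begin{enumerate}
\item draw a \emph{design} $\omega$, which specifies an integer $N$ with $\E N^2\le C$;
\item draw $\theta_1,\dots,\theta_N$ independently from $\nu$;
\item apply a Markov kernel to $(\omega,\theta_1,\dots,\theta_N)$.
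\end{enumerate}
Neither the law of $\omega$ nor the kernel may depend on $\nu$. We call the family \emph{noisily sampled} if, in addition, the design specifies precisions $u_1,\dots,u_N$ with $\E N(x)^2\le Cx^{-\alpha}$ for $x\ge1$, and the kernel uses the $\theta_i$ only through independent observations $Y_i\sim\kappa_{u_i}(\theta_i,\cdot)$.

\begin{lem}\label{deep}
Let $j\le l$ and $\Gamma_0\in\G(V_j,K)$. The family $\St(T^{l-j}(\Gamma_0+K\nu))$ is sampled, and it is noisily sampled if $\phi$ is bounded. The constants are uniform in $\Gamma_0$.
\end{lem}

\begin{proof}
We use downward induction on $j$. The case $j=l$ is Lemma \ref{rep}. For $j<l$, take $Z$ from that lemma. It has a density on $V_j$, even given $\omega$ and $(\theta_i)$, so $\Phi(Z)\in V_{j+1}$ a.s. Write
\[
T(\Gamma_0+K\nu)=\Gamma_0'+\E[\xi_{\Phi(Z)};N\ge1],\qquad\Gamma_0'=\Gamma_b+\E[\xi_{\Phi(Z)};N=0].
\]
The measure $\Gamma_0'$ does not depend on $\nu$. By Lemma \ref{rep} b), \eqref{form} and \eqref{tail}, it lies in $\G(V_{j+1},K')$ for a large constant $K'$. We claim that, after enlarging $K'$, we have $\E[\xi_{\Phi(Z)};N\ge1]=K'\nu'$ on the sphere, where $\nu'$ is a probability measure on $\Theta_{V_{j+1}}$ that is sampled from $\nu$, and noisily sampled if $\phi$ is bounded.

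If $\phi$ is bounded, take $K'\ge\sup|\Phi|^\alpha$. Generate $Z$, and draw from $1_{\{N\ge1\}}\xi_{\Phi(Z)}/K'$, with the missing mass placed at the origin.

In general, $\E[|Z|^2\mid\omega,(\theta_i)]\le H$ by \eqref{kbounds} and the symmetry of the $Y_i$. Jensen's inequality gives
\[
\E[|\Phi(Z)|^\alpha\mid\omega,(\theta_i)]\le w(\omega):=C(1+H)^{\alpha\beta/2}.
\]
Since $\beta<1$, Lemma \ref{rep} a), c) and H\"older's inequality give $\E[w(1+N^2)]\le C$. Take $K'\ge\E w$. With probability $1-\E w/K'$, output the origin without sampling. Otherwise draw $\omega$ from $w\,\dd\P/\E w$, draw the $\theta_i$, and output a draw from
\[
1_{\{N\ge1\}}\,w^{-1}\,\E[\xi_{\Phi(Z)}\mid\omega,(\theta_i)],
\]
again with the missing mass at the origin. This proves the claim.

By the induction hypothesis, a draw from $\St(T^{l-j-1}(\Gamma_0'+K'\nu'))$ requires $N'$ draws from $\nu'$, with $\E N'^2\le C$. Generate these from $\nu$ with independent designs. The combined design does not depend on $\nu$. Each of its counts is a sum of $N'$ independent copies of the corresponding count for $\nu'$, so its second moment is multiplied by at most $\E N'^2$.
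\end{proof}

The next lemma shows that the spectral measures of the finite NN stay in the classes $\G$.

\begin{lem}\label{good}
Let $j<l$ and $\Gamma\in\G(V_j,K)$, and let $f_1,\dots,f_n$ be i.i.d.\ with law $\St(\Gamma)$. Put $\xi_i=\xi_{\Phi(f_i)}$, $\bar\xi=\E\xi_1$ and $W_i=\|\xi_i\|$. There is a constant $K'$ such that
\begin{equation}\label{W}
\E W_1\le K'/2,\qquad n^{-1}\E\min\{W_1^2,nW_1\}\le C\varepsilon_n,
\end{equation}
and, for each integer $n'\in[n/3,n]$,
\[
\Gamma_b+\frac{n'}n\bar\xi\in\G(V_{j+1},K'),\qquad\P\Big(\Gamma_b+\frac1n\sum_{i\le n'}\xi_i\notin\G(V_{j+1},K')\Big)\le C\varepsilon_n.
\]
\end{lem}

\begin{proof}
By \eqref{growth} and \eqref{tail}, $\P(W_1>x)\le Cx^{-1/\beta}$. Integration gives \eqref{W}. Truncation and Chebyshev's inequality then control the mass:
\[
\P\Big(\frac1n\sum_{i\le n}W_i>\E W_1+1\Big)\le n\P(W_1>n)+n^{-1}\E[W_1^2;W_1\le n]\le C\varepsilon_n.
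\]
Since $f_i$ has a density on $V_j$, the measure $\xi_i$ is a.s.\ carried by $V_{j+1}$. The matrices $D_i=\Phi(f_i)\otimes\Phi(f_i)1_{\{|f_i|\le\rho_0\}}$ are bounded. Hence, for unit $t\in V_{j+1}$,
\[
\gamma_{\Gamma_b+n^{-1}\sum_{i\le n'}\xi_i}(t)\ge c\Big(\langle\mathbf 1,t\rangle^2+\frac1n\sum_{i\le n'}\langle D_it,t\rangle\Big).
\]
By \eqref{form} and the lower bound on the density of $f_i$, the expectation of the right side is at least a positive constant. By Hoeffding's inequality for the entries of the $D_i$, the right side exceeds half that constant for all unit $t\in V_{j+1}$, except with probability $Ce^{-cn}$.
\end{proof}

Iterating Lemma \ref{good}, we find a constant $K$ such that
\begin{equation}\label{allgood}
\Gamma^{(j)}\in\G(V_j,K),\qquad\P\big(\Gamma_n^{(j)}\notin\G(V_j,K)\big)\le C\varepsilon_n,\qquad j\le l.
\end{equation}
In the proofs of parts ii) and iii), where $\phi$ is bounded, we take $\beta<1/2$, so that $\varepsilon_n=1/n$.

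\subsection{Noisy observations of an empirical measure}

\begin{lem}\label{noisy}
For $i\le M$, let $p_i(v,y)$ be Markov transition densities with $p_i(v,\cdot)\le\bar p_i$ and $\int\bar p_i\le S_i<\infty$. For a probability measure $\nu$, put $p_i\nu=\int p_i(v,\cdot)\nu(\dd v)$ and $\Pi(\nu)=\bigotimes_{i\le M}p_i\nu$. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. Then, for every $0\le J\le M$,
\[
\|\E\Pi(\mu_n)-\Pi(\mu)\|\le\frac{13A}n,\qquad A=J^2+\Big(\sum_{j>J}jS_j\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
We compare $n$ with $n+1$. Condition on $n+1$ draws, with empirical measure $\nu$. Deleting a uniformly chosen draw $v\sim\nu$ leaves the empirical measure $\nu-(\delta_v-\nu)/n$. Let $\E_v$ denote the average over $v$, and let $\E_Y$ denote expectation for $(Y_i)\sim\Pi(\nu)$. Put
\[
h_i=\frac{p_i(v,Y_i)}{p_i\nu(Y_i)}-1,\qquad H_i(v,v')=\int\frac{p_i(v,y)p_i(v',y)}{p_i\nu(y)}\,\dd y.
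\]
The density of $\E_v\Pi(\nu-(\delta_v-\nu)/n)$ with respect to $\Pi(\nu)$ is $\E_v\prod_i(1-h_i/n)$. For fixed $v$, the $h_i$ are independent and centered, $\E_Y|h_i|\le2$, and $1-h_i/n\ge0$. Moreover,
\[
\E_vh_i=0,\qquad H_i\ge0,\qquad\E_{v'}H_i(v,v')=1,\qquad\E_v\sup_{v'}H_i(v,v')\le S_i.
\]
Expand the product, grouping the terms of degree at least three by their third largest index:
\[
\E_v\prod_i\Big(1-\frac{h_i}n\Big)-1=\frac1{n^2}\sum_{i<j}\E_v[h_ih_j]-\frac1{n^3}\E_v\sum_ih_ie_i\prod_{j<i}\Big(1-\frac{h_j}n\Big),\qquad e_i=\sum_{i<j<j'}h_jh_{j'}.
\]

In the first sum, the terms with $j\le J$ have total $L^1$ norm at most $2J^2$. The other terms are orthogonal in $L^2$, and
\[
\E_Y(\E_v[h_ih_j])^2=\E_{v,v'}[(H_i-1)(H_j-1)]\le\E_{v,v'}[H_iH_j]\le S_j.
\]
So the first sum has $L^1$ norm at most $2A$.

For fixed $v$, the $i$th term of the second sum has $L^1$ norm at most $2\E_Y|e_i|$, by independence. Let $t_i=\sum_{j>i}H_j(v,v)$. Orthogonality gives $\E_Y|e_i|\le t_i$, which we use for $i\ge J$. For $i<J$, splitting the indices at $J$ gives
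\[
\E_Y|e_i|\le2J^2+2Jt_J^{1/2}+t_J\le3J^2+2t_J.
\]
Hence $\sum_i\E_v\E_Y|e_i|\le3J^3+2\sum_{j>J}jS_j\le3A^2$. We have shown that
\[
\|\E\Pi(\mu_n)-\E\Pi(\mu_{n+1})\|\le2An^{-2}+6A^2n^{-3}.
\]
By the law of large numbers and domination by $\bar p_i$, $\E\Pi(\mu_n)\to\Pi(\mu)$ in norm. Summing the increments bounds $\|\E\Pi(\mu_n)-\Pi(\mu)\|$ by $4A/n+9A^2/n^2$. This proves the claim if $A\le n$, and the claim is trivial otherwise.
\end{proof}

\subsection{Total variation convergence of $(f_1^{(l)},\dots,f_m^{(l)})$}

Let $F_j(\Gamma)=\St(T^{l-j}\Gamma)^{\otimes m}$. Since $F_j=F_{j+1}\circ T$,
\[
\Delta(m,n)\le\sum_{j=1}^{l-1}\big\|\E F_{j+1}(\Gamma_n^{(j+1)})-\E F_{j+1}(T\Gamma_n^{(j)})\big\|.
\]
Fix $j$, write $F=F_{j+1}$, and condition on $\Gamma_n^{(j)}$. By \eqref{allgood}, at a cost $C\varepsilon_n$ we may assume that it belongs to $\G(V_j,K)$. In the notation of Lemma \ref{good}, we must replace $n^{-1}\sum_i\xi_i$ by $\bar\xi$. We first replace the last $\lceil n/2\rceil$ terms by their means, conditionally on the others, and then we replace the first $\lfloor n/2\rfloor$ terms. In each step the untouched terms, together with $\Gamma_b$, form a measure in $\G(V_{j+1},K')$, except with probability $C\varepsilon_n$. It therefore suffices to bound
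\[
D=\big\|\E F(\Gamma_0+\Lambda_n)-F(\Gamma_0+\E\Lambda_n)\big\|,\qquad\Lambda_n=\frac1n\sum_{i\le n'}\xi_i,
\]
uniformly over deterministic $\Gamma_0\in\G(V_{j+1},K')$ and $n'\in[n/3,n]$. By Lemma \ref{deep}, $F(\Gamma_0+K'\nu)$ is generated from $m$ independent designs. Let $M$ be the total number of draws that they require.

\emph{The upper bound in i).} Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,K'/2]$ and to $0$ on $[K',\infty)$. For a non-negative measure $\Lambda$ on the sphere and fixed $M$, put
\[
\Psi_M(\Lambda)=\chi(\|\Lambda\|)\big(\Lambda/K'+(1-\|\Lambda\|/K')\delta_0\big)^{\otimes M}.
\]
The measure in parentheses is affine in $\Lambda$, and it is a probability measure when $\|\Lambda\|\le K'$. So, along a segment of non-negative measures with increment $h$, the first two derivatives of $\Psi_M$ have norms at most $C(M+1)\|h\|$ and $C(M+1)^2\|h\|^2$.

Replace the terms $\bar\xi/n$ of $\E\Lambda_n$ by $\xi_i/n$, one at a time. At each step the linear term has mean zero, and the remainder has norm at most $C(M+1)^2\min\{\|h\|,\|h\|^2\}$, with $\|h\|\le(W_i+\E W_i)/n$. By \eqref{W},
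\[
\|\E\Psi_M(\Lambda_n)-\Psi_M(\E\Lambda_n)\|\le C(M+1)^2\varepsilon_n.
\]
The case $M=0$ gives $\E[1-\chi(\|\Lambda_n\|)]\le C\varepsilon_n$. Markov kernels contract the total variation norm. Applying them and averaging over the designs gives $D\le C\,\E(M+1)^2\,\varepsilon_n\le Cm^2\varepsilon_n$.

\emph{The upper bound in ii).} Enlarge $K'$ so that $|\Phi|^\alpha\le K'$. Let $\pi_f$ be the measure $n'\xi_{\Phi(f)}/(nK')$, completed to a probability measure by mass at the origin. Then $\Lambda_n=K'\nu$ on the sphere, where $\nu=(1/n')\sum_{i\le n'}\pi_{f_i}$.

Condition on the $m$ noisy designs, and order the pooled precisions as $u_1\ge\dots\ge u_M$. Apply Lemma \ref{noisy} with $n'$ draws and $p_i(f,\cdot)=\int\kappa_{u_i}(\theta,\cdot)\pi_f(\dd\theta)$. By \eqref{kbounds}, we may take $S_i=C(1+u_i)^d$. Let $M(x)=\#\{i:1+u_i\ge x\}$, and choose
\[
R=m^{2/(d+2\alpha)},\qquad J=M(R).
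\]
There are at most $M(2^s)$ indices $i$ with $2^s\le1+u_i<2^{s+1}$, and each of them is at most $M(2^s)$. Thus
\[
A\le M(R)^2+C\Big(\sum_{1\le2^s\le R}2^{sd}M(2^s)^2\Big)^{1/2}.
\]
For $1\le x\le R$ we have $mx^{-\alpha}\ge1$. As $\E N(x)\le\E N(x)^2\le Cx^{-\alpha}$, it follows that
\[
\E M(x)^2\le m\E N(x)^2+m^2(\E N(x))^2\le Cm^2x^{-2\alpha}.
\]
By Jensen's inequality,
\[
D\le\frac{C\,\E A}n\le\frac Cn\Big(m^2R^{-2\alpha}+m\Big(\sum_{1\le2^s\le R}2^{s(d-2\alpha)}\Big)^{1/2}\Big)\le\frac{C\psi(m)}n.
\]
Since $\Delta(m,n)\le2$, all the upper bounds of Theorem \ref{main} are proved.

\section{Lower bounds and sup-norm convergence rates}\label{sec3}

Write $P_n=\St(\Gamma_n^{(l)})$ and $Q=\St(\Gamma^{(l)})$. For measurable $h:(\R^k)^m\to[0,1]$,
\begin{equation}\label{two}
|\E P_n^{\otimes m}h-Q^{\otimes m}h|\le\Delta(m,n),\qquad\E(P_n^{\otimes m}h-Q^{\otimes m}h)^2\le\Delta(2m,n).
\end{equation}
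The second inequality follows by testing with the product of two copies of $h-Q^{\otimes m}h$, evaluated on disjoint blocks of units.

\subsection{Lower bounds from a single input}

Let $\gamma_n$ and $\gamma$ be the values of $\gamma_{\Gamma_n^{(l)}}$ and $\gamma_{\Gamma^{(l)}}$ at $(1,0,\dots,0)$. Given $\Gamma_n^{(l-1)}$,
\[
\gamma_n=\sigma_b^\alpha+\frac1n\sum_{j\le n}w_j,\qquad w_j=|\sigma_w\phi(y_j)|^\alpha,
\]
where the $y_j$ are i.i.d.\ with a law $\St(\alpha,s)$. By \eqref{allgood}, $\sigma_b^\alpha\le s^\alpha\le K$ with probability at least $1/2$. In that case the density of $y_j$ is uniformly comparable to $(1+|y|)^{-1-\alpha}$.

\emph{The lower bound in i).} Testing with cosines gives $|\E e^{-r\gamma_n}-e^{-r\gamma}|\le\Delta(1,n)$ for $r=1,2$. Consequently
\[
\Var(e^{-\gamma_n})\le\E(e^{-\gamma_n}-e^{-\gamma})^2\le3\Delta(1,n).
\]
Condition on a value of $s$ as above, and put $a_n=\E e^{-w_1/n}$ and $v_n=\Var(e^{-w_1/n})$. By Jensen's inequality, $a_n^n\ge e^{-\E w_1}\ge c$. The conditional variance of $e^{-\gamma_n}$ is therefore
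\[
e^{-2\sigma_b^\alpha}\big((a_n^2+v_n)^n-a_n^{2n}\big)\ge cnv_n=\frac{cn}2\,\E(e^{-w_1/n}-e^{-w_2/n})^2.
\]
If $|\phi|$ is not a.e.\ constant, there are two bounded sets of positive Lebesgue measure on which its values are separated by a positive gap. Hence $v_n\ge cn^{-2}$, which settles $\beta<1/2$.

For $\beta\ge1/2$, the growth assumption gives $\P(w_1>x)\ge cx^{-1/\beta}$ for large $x$. Choose $C_0$ with $\P(w_2\le C_0)\ge1/2$. Restricting to $\{w_2\le C_0,\ w_1\ge2C_0\}$ gives
\[
nv_n\ge cn\,\E[\min\{w_1/n,1\}^2;\,w_1\ge2C_0]\ge c\,\varepsilon_n.
\]
In both cases $\Delta(m,n)\ge\Delta(1,n)\ge c\,\varepsilon_n$.

\emph{The lower bound in ii).} Now the $w_j$ are bounded, and their conditional variance is at least $c$ for $s$ as above. By the Berry--Esseen theorem, $|\gamma_n-\gamma|\ge c/\sqrt n$ with probability at least $1/4$.

Put $p_n=(1+e^{-\gamma_n})/2$ and $q=(1+e^{-\gamma})/2\in(1/2,1)$. For each of $m$ units, toss a coin with success probability $(1+\cos y)/2$, where $y$ is the first coordinate of the unit. Let $h$ be the conditional probability of at least $mq$ successes. Then $P_n^{\otimes m}h=B(p_n)$ and $Q^{\otimes m}h=B(q)$, where $B(p)=\P(\mathrm{Bin}(m,p)\ge mq)$. By Stirling's formula, for large $m$,
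\[
B'(p)=m\P\big(\mathrm{Bin}(m-1,p)=\lceil mq\rceil-1\big)\ge c\sqrt m\qquad\text{if }|p-q|\le m^{-1/2}.
\]
Since $B$ is increasing, \eqref{two} yields
\[
\Delta(2m,n)\ge c\,\E\min\{1,m(p_n-q)^2\}\ge c\min\{1,m/n\}.
\]
Monotonicity in $m$ and part i) cover the remaining values of $m$. This also proves iii) for $d<2\alpha$.

\subsection{Lower bounds from aligned units}

In this subsection the hypotheses of part iii) are in force. We first show that $P_n$ fluctuates on long thin tubes.

\begin{lem}\label{tubes}
Let $d>\alpha$. For every $R\ge C$ there is a family of at most $CR^d$ disjoint Borel sets $A_a\subset\{R/2\le|y|\le3R\}$, with $Q(A_a)\le CR^{-\alpha-d}$, such that for all $n\ge CR^{2\alpha}$
\[
\P\Big(\sum_a(P_n(A_a)-Q(A_a))^2\ge\frac{cR^{-2\alpha}}n\Big)\ge c.
\]
\end{lem}

\begin{proof}
\emph{The tubes.} Here $V_j=\R^k$ for all $j$, and $\Phi$ is a $C^1$ diffeomorphism on some cube. By Lemma \ref{rep} b), there is a closed ball $B\subset\R^k\setminus\{0\}$ on which the law of $\Phi(f)$ dominates $c$ times Lebesgue measure, whenever $f\sim\St(\Gamma)$ with $\Gamma\in\G(\R^k,K)$.

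Choose between $cR^d$ and $CR^d$ unit vectors $\theta_a$, at mutual distances at least $9/R$, such that the disjoint sets
\[
E_a=\{v\in B:|v/|v|-\theta_a|\le1/R\}
\]
have volume at least $cR^{-d}$. Let $A_a$ and $A_a^+$ be the closed neighbourhoods of radii $3$ and $4$ of the segment $[R,2R]\theta_a$. The sets $A_a^+$ are disjoint. By \eqref{tail}, at least half of the indices satisfy $Q(A_a)\le CR^{-\alpha-d}$, and we retain only these.

\emph{Linearization.} Let $v_j=\Phi(f_j^{(l-1)})$, and condition on $\Gamma_n^{(l-1)}$ and $(v_j)_{j\le n/2}$. With probability at least $1/2$,
\[
\Gamma_n^{(l-1)}\in\G(\R^k,K),\qquad\Gamma_0:=\Gamma_b+\frac1n\sum_{j\le n/2}\xi_{v_j}\in\G(\R^k,K').
\]
We work conditionally on such an outcome. The vector $X=(P_n(A_a))_a$ is a symmetric function of the remaining $v_j$, which are i.i.d.\ and bounded.

Adding $s\xi_v$ to a spectral measure changes the density $p$ according to $\partial_sp=L_vp$, where
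\[
L_vp(y)=c_\alpha'|v|^\alpha\int_0^\infty\frac{p(y+r\theta)+p(y-r\theta)-2p(y)}{r^{1+\alpha}}\,\dd r,\qquad\theta=\frac v{|v|},
\]
is the operator with Fourier multiplier $-|\langle v,t\rangle|^\alpha$. Every density that occurs here is the convolution of the density of $\St(\Gamma_0)$ with a probability measure. By Lemma \ref{rep}, its derivatives up to order four are bounded in $L^1$. Hence $\|L_vp\|_1+\|L_vL_{v'}p\|_1\le C$.

It follows that mixed differences of $X$ in two of its variables have norm at most $Cn^{-2}$. Let $\E_j$ integrate out $v_j$. The Hoeffding decomposition then reads
\[
X=\E X+\sum_{j>n/2}x(v_j)+X^\flat,\qquad\E|X^\flat|^2\le\sum_{i<j}\E|(1-\E_i)(1-\E_j)X|^2\le Cn^{-2},
\]
where $x(v)=\E[X\mid v_n=v]-\E X$. Let $\bar p$ be the mean density of $\St(\Gamma_n^{(l)}-\xi_{v_n}/n)$. Taylor's formula gives, uniformly in $a,v,v'$,
\begin{equation}\label{lin}
n\big(x(v)-x(v')\big)_a=\int_{A_a}L_v\bar p-\int_{A_a}L_{v'}\bar p+O(1/n).
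\end{equation}

\emph{The linear terms are large.} By Lemma \ref{rep} b), $\bar p$ gives mass at least $c$ to the unit ball. If $v\in E_a$ and $r\in[R,2R]$, then the unit ball translated by $rv/|v|$ lies in $A_a$. Splitting the integral that defines $L_v$ at $r=1$, we obtain
\[
\int_{A_a}L_v\bar p\ge cR^{-\alpha}-b_a\quad(v\in E_a),\qquad b_a=C\int_{A_a^+}(\bar p+|\nabla^2\bar p|).
\]
For each $v'$ we have $\sum_a(b_a+|\int_{A_a}L_{v'}\bar p|)\le C$, so at least half of the summands are at most $CR^{-d}$. For these $a$ and for $v\in E_a$, the right side of \eqref{lin} is at least $cR^{-\alpha}-CR^{-d}-C/n$. This is at least a constant multiple of $R^{-\alpha}$, since $d>\alpha$, $R$ is large and $n\ge CR^{2\alpha}$. The corresponding sets $E_a$ have total probability at least $c$. Thus, for an independent copy $(v_j')$ of the remaining variables, the vectors $z_j=x(v_j)-x(v_j')$ satisfy $\P(|z_j|\ge cR^{-\alpha}/n)\ge c$.

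\emph{Conclusion.} For large $n$, we have $\sum_j|z_j|^2\ge cR^{-2\alpha}/n$ with probability at least $1/2$. The $z_j$ are independent and symmetric, so we may multiply them by independent fair signs. Given the $z_j$, the norm of the signed sum has second moment $\sum_j|z_j|^2$ and fourth moment at most $3(\sum_j|z_j|^2)^2$. The Paley--Zygmund inequality gives, for a constant $c_1>0$,
\[
\P\Big(\Big|\sum_jz_j\Big|\ge4c_1R^{-\alpha}n^{-1/2}\Big)\ge\frac1{24}.
\]
Also $\P(|X^\flat|>c_1R^{-\alpha}n^{-1/2})\le CR^{2\alpha}/n$, which is at most $1/96$ once $n/R^{2\alpha}$ is large. So two independent copies of $X$ are at distance at least $2c_1R^{-\alpha}n^{-1/2}$ with probability at least $1/48$. By the triangle inequality, $X$ is at distance at least $c_1R^{-\alpha}n^{-1/2}$ from $(Q(A_a))_a$ with probability at least $1/96$.
\end{proof}

It is convenient to observe an independent Poisson number $M$ of units, with mean $m$. Let $\tilde\Delta(m,n)$ be the resulting total variation norm between the NN and its limit. By both bounds of part i),
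\begin{equation}\label{pois}
\tilde\Delta(m,n)\le\Delta(2m,n)+\frac Cn\E[M^2;M>2m]\le\Delta(2m,n)+\frac Cn\le C\Delta(2m,n).
\end{equation}
For disjoint sets $A_a$, put $\lambda_a=mQ(A_a)$ and $x_a=m(P_n(A_a)-Q(A_a))$. Given $P_n$, the numbers $N_a$ of units in the sets $A_a$ are independent Poisson variables with means $\lambda_a+x_a$. Under the limit law the same holds with $x_a=0$.

\emph{The case $d>2\alpha$.} Suppose first that $m$ is large and $\psi(m)\le n$. Take $R=m^{2/(d+2\alpha)}$, so that $\psi(m)=R^d=m^2R^{-2\alpha}$. Lemma \ref{tubes} applies, and gives $\lambda_a\le CR^{-d/2}\le1$ and $\sum_a\lambda_a^2\le C$.

Consider the event that no $A_a$ contains two or more units, and let $\ell(\lambda)=\lambda-\log(1+\lambda)$. Under the limit law this event has probability $\pi_0=\exp(-\sum_a\ell(\lambda_a))\ge c$. Under the NN, given $P_n$, it has probability $\pi_0e^{-Y-Z}$, where
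\[
Y=\sum_a\ell'(\lambda_a)x_a,\qquad Z=\sum_a\big(\ell(\lambda_a+x_a)-\ell(\lambda_a)-\ell'(\lambda_a)x_a\big).
\]
Since $0\le\ell'(\lambda)\le\lambda$ and $x_a\ge-\lambda_a$, we have $Y\ge-C$. Since $\ell$ is convex with $\ell''\ge1/9$ on $[0,2]$, we have $Z\ge c\min\{1,\sum_ax_a^2\}$. Apply the inequality $e^{-t}\le1-t+C't^2$, valid for $t\ge-C$, to $t=Y+\delta\min\{Z,1\}$ with a small constant $\delta$. This gives
\[
e^{-Y-Z}\le1-Y+CY^2-c\min\{Z,1\}.
\]
Lemma \ref{tubes} gives $\E\min\{Z,1\}\ge cR^d/n$. On the other hand, $Y$ is the integral against $P_n-Q$ of a function with values in $[0,CmR^{-d/2}]=[0,CR^\alpha]$. By \eqref{two} and the upper bound in i), $|\E Y|+\E Y^2\le CR^{2\alpha}/n$. As $d>2\alpha$ and $m$ is large,
\[
\tilde\Delta(m,n)\ge\frac{cR^d-CR^{2\alpha}}n\ge\frac{c\,\psi(m)}n.
\]
Together with \eqref{pois} and monotonicity, this proves iii) for large $m$ with $\psi(m)\le n$. If $\psi(m)>n$, replace $m$ by the largest $m'$ with $\psi(m')\le n$. Bounded values of $m$ are covered by i).

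\emph{The case $d=2\alpha$.} Let $m$ be large and $m\le n$. Apply Lemma \ref{tubes} at all scales $R=8^s$ in $[C,m^{1/(2d)}]$. Their number $L$ is of order $\log m$. Pool the resulting sets, which are disjoint, and let $R_a$ be the scale of $A_a$. Define
\[
U=\sum_aR_a^d\big((N_a-\lambda_a)^2-N_a\big),\qquad Z=\sum_aR_a^dx_a^2.
\]
We have $\sum_aR_a^{2d}\lambda_a^2\le Cm^2L$ and $R_a^d(1+\lambda_a)\le Cm$. The moments of the Poisson law give $\E[U\mid P_n]=Z$ and
\[
\Var(U\mid P_n)=\sum_aR_a^{2d}\big(2(\lambda_a+x_a)^2+4(\lambda_a+x_a)x_a^2\big)\le C\big(m^2L+mZ+m^{1/2}Z^{3/2}\big).
\]
Under the limit law, $U$ is centered with variance at most $Cm^2L$.

Each scale contributes at least $cm^2/n$ to $Z$ with probability at least $c$. The number of scales that do so is at most $L$ and has mean at least $cL$. Hence there are constants $c_2,c_3>0$ such that $\P(Z\ge z)\ge c_2$, where $z=c_3m^2L/n$.

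Suppose that $n\le\delta m\sqrt L$ with $\delta\le1$. By Chebyshev's inequality, the event $\{U>z/2\}$ has probability at most $C\delta^2$ under the limit law, and at least $c_2(1-C\sqrt\delta)$ under the NN. Fixing $\delta$ small and using \eqref{pois}, we get $\Delta(2m,n)\ge c$. For large $n$, the conditions on $m$ hold for $m_n=\lceil C'n/\sqrt{\log n}\rceil$ with a suitable $C'$. Since $\psi(2m_n)\le Cn$, monotonicity gives $\Delta(m,n)\ge c$ whenever $\psi(m)\ge Cn$. Theorem \ref{main} is proved. \qed

\subsection{Sup-norm convergence rates}

The upper bound for two units already improves the second part of Theorem \ref{old}.

\begin{cor}[``Joint growth'' without loss in depth]\label{sup}
Let $\mathbf X$ be arbitrary, and let $\phi$ be a Borel function satisfying \eqref{growth} with $\beta<1/2$. Let $g_n^{(l)}$ and $g^{(l)}$ be the densities of $P_n$ and $Q$ on $V_l$; the former exists outside an event of probability $O(1/n)$. Then $\sqrt n\,\|g_n^{(l)}-g^{(l)}\|_\infty$ is bounded in probability, for every $l$ and $k$.
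\end{cor}

\begin{proof}
Write $\gamma_n(t)=\gamma_{\Gamma_n^{(l)}}(t)$ and $\gamma(t)=\gamma_{\Gamma^{(l)}}(t)$. By \eqref{two} and Theorem \ref{main} i), $\E(e^{-\gamma_n(t)}-e^{-\gamma(t)})^2\le C/n$ for all $t$. By \eqref{allgood}, both spectral measures lie in $\G(V_l,K)$ outside an event of probability $O(1/n)$. In that case, for unit $t\in V_l$ and $r>0$,
\[
|e^{-r^\alpha\gamma_n(t)}-e^{-r^\alpha\gamma(t)}|\le r^\alpha e^{-r^\alpha/K}e^K|e^{-\gamma_n(t)}-e^{-\gamma(t)}|.
\]
Fourier inversion in polar coordinates bounds $\|g_n^{(l)}-g^{(l)}\|_\infty$ by $C\int|e^{-\gamma_n(t)}-e^{-\gamma(t)}|\,\dd t$, where the integral is over the unit sphere of $V_l$. Its expectation is $O(n^{-1/2})$.
\end{proof}

Thus ``joint growth'' attains every exponent $\delta<1/2$, just as ``sequential growth'' does. The difference between the two rates in \citet{FFP} comes from the estimates used there.

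\section{Discussion}\label{sec4}

\subsection{Bayesian inference}

Total variation bounds pass directly to posterior distributions. Let $\mathbf X$ contain both training and test inputs, and let $\mathcal L$ be a bounded likelihood for $m$ output units, with $Q^{\otimes m}\mathcal L>0$. By the triangle inequality, the posterior laws of the outputs under the finite NN and under its Stable limit differ in norm by at most
\[
\frac{2\sup\mathcal L}{Q^{\otimes m}\mathcal L}\,\Delta(m,n).
\]
For fixed $m$ this is $O(\varepsilon_n)$, and in particular $O(1/n)$ for bounded activations.

\subsection{Open problems}

Theorem \ref{main} leaves two gaps. First, $d=2\alpha$ holds for exactly three pairs $(k,\alpha)$, namely $(2,1/2)$, $(3,1)$ and $(4,3/2)$. For these we have found the critical number of units, but below it our upper and lower bounds differ by a factor $\sqrt{\log(em)}$. Second, for unbounded activations the rate is optimal in $n$, but we do not claim that the factor $m^2$ is optimal. In addition, we have not tracked how the constants depend on $l$ and $k$. This would be needed to let the depth or the number of inputs grow with the width.

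\end{document}
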